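# Which Solutions Does a Deceived Ant Colony Still Build? Value Convergence of the Ant System without Evaporation

Claude

*Autonomous unpublished manuscript*

Abstract—**An ant colony whose pheromone concentrates on a wrong solution may still build the right one from time to time. This paper determines which solutions it keeps building, for the Ant System on bit strings with fitness-proportional deposits and without evaporation, heuristic factors or pheromone bounds. If the colony converges to a strict local optimum, it builds a string infinitely often exactly when the linear extrapolation of the fitness from that optimum to the string is nonnegative. This gives a necessary and sufficient condition for value convergence on almost every positive fitness function. We also prove value convergence on every self-bounding function and every instance of weighted MAX-SAT and Max-Cut. The *n*-bit trap lies exactly on the boundary of the condition. With $m$ ants and uniform initial pheromone $S_0/2$, where $n^3\ll S_0\ll 2^n/m$, the logarithm of the running time on the trap is asymptotically exponentially distributed with mean $n2^n/(mS_0)$.**

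Index Terms—**ant colony optimization, deceptive problems, value convergence, *n*-bit trap problem, self-bounding functions**

## I. INTRODUCTION

The Ant System [1] is the oldest algorithm of ant colony optimization (ACO). Every ant reinforces the components of its solution in proportion to the quality of that solution. An ACO algorithm is *value convergent* if it eventually builds an optimum with probability one. It is *solution convergent* if the probability of building an optimum in iteration $t$ tends to one.

The standard convergence theorems concern later algorithms. Stützle and Dorigo [2] use a lower bound on the pheromone. Gutjahr [3] uses a slowly decreasing lower bound or evaporation rate. Manthey et al. [4] extend his result to normalized updates of size $\alpha/t$ with $\alpha<1/(2\ell)$, where $\ell$ is the length of an optimal walk. For the related cross-entropy method with step sizes $\alpha_t$, Costa, Jones and Kroese [5] show that $\sum_t\prod_{r\le t}(1-\alpha_r)^n=\infty$ is sufficient, and that the same condition with exponent 1 is necessary. All these sufficient conditions allow for the worst case in which the components of the optimum are never reinforced. For the Ant System, even without evaporation, that argument gives only a summable lower bound of order $t^{-n}$ on the probability of the optimum.

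Blum and Dorigo [6] introduced first-order deceptive systems, in which the expected pheromone dynamics can converge to a wrong solution. Their example is the $n$-bit trap. Chen, Sun and Wang [7] proposed that ACO is value convergent on the trap although it is not solution convergent. Their argument rests on a lower bound of order $t^{-1/n}$ for the probability of each correct bit. That bound fails under constant evaporation (Lemma 1). We shall see that without evaporation $t^{-1/n}$ is the exact order.

This suggests a general question: *once a colony has been deceived, which solutions does it still build?* For the Ant System without evaporation we prove the following.

1. After converging to a strict local optimum $x$, the colony builds $y$ infinitely often if and only if the tangent plane of the fitness at $x$ is nonnegative at $y$ (Theorem 3). For almost every positive fitness function this decides value convergence (Theorem 4).
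2. A second criterion needs no genericity assumption (Theorem 5). It gives value convergence on all instances of weighted MAX-SAT and Max-Cut.
3. The trap is a critical case. In a range of uniform initial pheromone values, its running time has an explicit limit law and attains a general upper bound for the functions covered by Theorem 5. For polynomial parameters in this range it is doubly exponential (Theorem 6).

With one ant, our process is Erev–Roth learning [8] in a game with a common payoff. Its convergence was studied by Beggs [9] and by Hopkins and Posch [10], and it is known that with positive payoffs each single action is chosen infinitely often. Power laws for the losing colour of a single urn are classical [11], as is the method of taking logarithms of urn contents (see [12]). Our question concerns the *simultaneous* choice of several rare actions.

Section II describes the algorithm and proves the basic identity. Sections III and IV treat solution convergence and value convergence. Section V estimates the running time, Section VI applies the criteria to standard problems, and Section VII concludes.

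## II. THE ANT SYSTEM AND DECEPTIVE PROBLEMS

Let $n\ge2$, let $f:\{0,1\}^n\to[0,\infty)$ be nonconstant, and put $M=\max f$. Write $x^j$ for the string $x$ with bit $j$ flipped, and $h(x)$ for its number of ones. We call $x$ a *strict local optimum* if $f(x)>f(x^j)$ for all $j$. With $\mathbf 0$ and $\mathbf 1$ the constant strings, the $n$-bit trap is

$$f(\mathbf 0)=n+1,\qquad f(x)=h(x)\quad(x\ne\mathbf 0).\tag{1}$$

The value $k$ of bit $j$ carries pheromone $\tau_j^k(t)>0$. We assume that $\tau_j^0(0)+\tau_j^1(0)=S_0$ is the same for all $j$. In iteration $t=0,1,\dots$, the $m$ ants independently build strings $s_1,\dots,s_m$. Bits are chosen independently, with probabilities proportional to the pheromone. Then

$$\tau_j^k(t+1)=\rho\,\tau_j^k(t)+\frac1m\sum_{a:\ s_{a,j}=k}f(s_a),\qquad 0<\rho\le1.\tag{2}$$

The expectation of (2) is equation (7) of [7]. The update rule (6) of [7] averages over the ants that use a component, and coincides with (2) for $m=1$. We use no heuristic factors.

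The following observation is standard.

**Lemma 1** If $\rho<1$ and $f(x)>0$, then with positive probability every ant builds $x$ in every iteration.

**Proof:** Suppose that only $x$ was built before iteration $t\ge1$. Then $\tau_j^{x_j}(t)\ge f(x)$ and $\tau_j^{1-x_j}(t)=\rho^t\tau_j^{1-x_j}(0)$. The probability that some ant deviates in iteration $t$ is therefore less than 1 and is $O(\rho^t)$. The product of the complementary probabilities is positive. Q.E.D.

The same proof applies to the averaged rule with fixed positive heuristic factors. Thus Theorem 2 of [7] does not hold for $\rho<1$. Its Lemma 2 assumes that every component is used in every iteration. **From now on $\rho=1$.**

The total $S_t=\tau_j^0(t)+\tau_j^1(t)$ does not depend on $j$. Put

$$q_j^k(t)=\tau_j^k(t)/S_t,\qquad p_j(t)=q_j^1(t),\qquad \pi_t(y)=\prod_jq_j^{y_j}(t).$$

So $\pi_t(y)$ is the probability that a given ant builds $y$, conditionally on the history $\mathcal F_t$ before iteration $t$.

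For $p\in[0,1]^n$, let $F(p)$ be the mean of $f$ when the bits are independent with means $p_j$. Let $F_j^k(p)$ be $F(p)$ with $p_j$ replaced by $k$. These functions are multilinear.

**Definition 1 (tangent plane)** For $p,z\in[0,1]^n$, let

$$L_p(z)=F(p)+\sum_j(z_j-p_j)\,\partial_jF(p).$$

For strings $x$ and $y$ this gives

$$L_p(y)=\sum_jF_j^{y_j}(p)-(n-1)F(p),\tag{3}$$

$$L_x(y)=f(x)+\sum_{j:\ x_j\ne y_j}\big(f(x^j)-f(x)\big).\tag{4}$$

By (3), $L_p(y)$ is multilinear in $p$. Since $L_p(z)$ is affine in $z$, it too is multilinear in $p$. Hence

$$L_{p(t)}(z)=\sum_x\pi_t(x)L_x(z).\tag{5}$$

We use the time scale $u_t=\sum_{r<t}1/S_r$. Since $S_0\le S_t\le S_0+Mt$, comparison with integrals gives, for $\kappa>0$,

$$u_t\ge\frac1M\ln\Big(1+\frac{Mt}{S_0}\Big),\qquad \sum_{t\ge0}\frac{e^{-\kappa u_t}}{S_t}\le\frac{e^{\kappa/S_0}}{\kappa}.\tag{6}$$

**Lemma 2** Let $X_t$ be an adapted process with increments in $[0,M]$ and $X_0\ge M/b$, where $b>0$. Then

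$$\ln X_t=\ln X_0+\sum_{r<t}\frac{E[X_{r+1}-X_r\mid\mathcal F_r]}{X_r}+R_X(t),$$

where $R_X(t)$ converges almost surely and

$$E\sup_t|R_X(t)|\le\varphi(b):=2\sqrt{b+b^2}+\tfrac12(b+b^2).$$

**Proof:** Put $d_r=(X_{r+1}-X_r)/X_r\in[0,b]$. Then

$$d_r^2\le M\,\frac{X_{r+1}-X_r}{X_r^2}\le M(1+b)\Big(\frac1{X_r}-\frac1{X_{r+1}}\Big).$$

So $\sum_rd_r^2\le b+b^2$ on every path. We have

$$R_X(t)=\sum_{r<t}\big(d_r-E[d_r\mid\mathcal F_r]\big)-\sum_{r<t}\big(d_r-\ln(1+d_r)\big).$$

The first sum is a martingale with second moment at most $b+b^2$. The terms of the second lie in $[0,d_r^2/2]$. The martingale convergence theorem and Doob's inequality finish the proof. Q.E.D.

**Lemma 3** Let $b=M/\min_{j,k}\tau_j^k(0)$. There is a nondecreasing adapted process $K_t$, with limit $K$ satisfying $EK\le3n\varphi(b)$, such that

$$\ln S_t=\ln S_0+\sum_{r<t}\frac{F(p(r))}{S_r}+\text{error},\tag{7}$$

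$$\ln q_j^k(t)=\ln q_j^k(0)+\sum_{r<t}\frac{(F_j^k-F)(p(r))}{S_r}+\text{error},\tag{8}$$

$$\ln\big(\pi_t(y)S_t\big)=\ln\big(\pi_0(y)S_0\big)+\sum_{r<t}\frac{L_{p(r)}(y)}{S_r}+\text{error}.\tag{9}$$

Each error converges almost surely and has absolute value at most $K_t$.

**Proof:** The conditional mean increments of $S_t$ and $\tau_j^k(t)$ are $F(p(t))$ and $q_j^k(t)F_j^k(p(t))$. Apply Lemma 2 to these processes. Then use $q_j^k=\tau_j^k/S$, the identity $\pi(y)S=S^{1-n}\prod_j\tau_j^{y_j}$, and (3). We may take

$$K_t=\sum_{j,k}\max_{r\le t}|R_{\tau_j^k}(r)|+n\max_{r\le t}|R_S(r)|.$$

Q.E.D.

## III. SOLUTION CONVERGENCE

We first show that every strict local optimum can capture the colony.

**Theorem 1** Let $x$ be a strict local optimum. With positive probability, $p(t)\to x$ and no string $y$ with $L_x(y)<0$ is ever built. In particular, if $x$ is not a global optimum, the Ant System is not solution convergent.

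**Proof:** Let $B=\{y:L_x(y)<0\}$. Since $L_x(x)=f(x)$ and $L_x(x^j)=f(x^j)$ are nonnegative, every $y\in B$ differs from $x$ in at least two bits. By continuity there are $\kappa>0$ and a neighbourhood $U$ of $x$ on which

$$F_j^{1-x_j}(p)-F(p)\le-\kappa\quad(\text{all }j),\qquad L_p(y)\le-\kappa\quad(y\in B).$$

With positive probability, the first $N$ iterations produce only $x$. Condition on this and restart the clock. The new initial state satisfies

$$q_j^{1-x_j}(0)=O(1/N),\qquad \pi_0(y)S_0=O(1/N)\quad(y\in B).$$

No pheromone value has decreased. So Lemma 3 gives a constant $A$, independent of $N$, with $P(K\le A)\ge3/4$.

Take $N$ large. On $\{K_t\le A\}$, induction using (8) shows that for all $r\le t$

$$p(r)\in U,\qquad q_j^{1-x_j}(r)\le q_j^{1-x_j}(0)\,e^{A-\kappa u_r}.$$

Hence $p(t)\to x$ on $\{K\le A\}$. On the $\mathcal F_t$-measurable event $\{K_t\le A\}$, (9) also gives

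$$\pi_t(y)\le\pi_0(y)S_0\,e^{A-\kappa u_t}/S_t\qquad(y\in B).$$

By (6), the probability that $K\le A$ and some member of $B$ is built is at most

$$m\sum_{y\in B}E\sum_t\pi_t(y)\,1_{\{K_t\le A\}}=O(1/N).$$

This is less than $3/4$ for large $N$. Q.E.D.

Next we exclude other limits under a genericity condition. Put $v_j(p)=p_j(1-p_j)\partial_jF(p)$. A *rest point* is a zero $z\in[0,1]^n$ of $v$. Its set of free coordinates is $J=\{j:0<z_j<1\}$.

**Definition 2 (regular function)** The function $f$ is *regular* if it is positive and, at every rest point $z$, the matrix $H=(\partial_i\partial_jF(z))_{i,j\in J}$ is nonsingular and $\partial_iF(z)\ne0$ for all $i\notin J$.

At a rest point the Jacobian $Dv(z)$ is block triangular. A row $i\notin J$ contains only the diagonal entry $F_i^{1-z_i}(z)-F(z)=\pm\partial_iF(z)$. The block on $J$ is $\operatorname{diag}(z_j(1-z_j))H$. Thus the rest points of a regular function are isolated, and there are finitely many.

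**Lemma 4** Lebesgue-almost every positive function is regular. The trap plus any constant $c>-1$ is regular, and its strict local optima are $\mathbf0$ and $\mathbf1$.

**Proof:** Fix $f$ and a face of the cube with free coordinates $J$. Adding $\sum_ja_jx_j$ to $f$ adds $a_j$ to $\partial_jF$. By Sard's theorem, for almost every $(a_j)_{j\in J}$ all rest points inside the face have nonsingular $H$, so they are countable. Each of them excludes one value of $a_i$ for each $i\notin J$. Fubini's theorem gives the first claim.

For the trap plus a constant, $\partial_jF=1-(n+1)\prod_{i\ne j}(1-p_i)$, which is nonzero at every vertex. Consider a rest point with $J\ne\emptyset$. It has no coordinate equal to 1, it has $|J|\ge2$, and $1-z_j=w$ for $j\in J$, where $w^{|J|-1}=1/(n+1)$. The matrix $H$ has zero diagonal and equal positive entries elsewhere, so it is nonsingular. For $i\notin J$ we get $\partial_iF=1-w\neq0$. The local optima can be read from (1). Q.E.D.

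The next theorem is a tool, and we claim no novelty for its method. It follows the approach of [9, 10] and the nonconvergence argument of Pemantle [13]. We give a proof that covers any number of ants and rest points on the boundary.

**Theorem 2** If $f$ is regular, then $p(t)$ converges almost surely to a strict local optimum.

**Proof:** Below, $c$ and $C$ denote positive constants that may change from line to line. Since $f>0$, we have $ct\le S_t\le Ct$ for $t\ge1$. By (2),

$$p(t+1)-p(t)=\frac{1}{mS_{t+1}}\sum_af(s_a)\big(s_a-p(t)\big)=\frac{v(p(t))+\zeta_t}{S_t}+O(t^{-2}),\tag{10}$$

where $\zeta_t=\frac1m\sum_af(s_a)(s_a-p(t))-v(p(t))$ is a bounded martingale difference.

*Step 1: convergence to a rest point.* Let $g=\sum_jp_j(1-p_j)(\partial_jF)^2$. By (10), $F(p(t))-\sum_{r<t}g(p(r))/S_r$ converges almost surely. Since $F$ is bounded, $\sum_tg(p(t))/S_t<\infty$, and so $\liminf g(p(t))=0$.

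One step changes $g(p(t))$ by at most $C/S_t$. Each sufficiently late passage from below $\varepsilon$ to above $2\varepsilon$ therefore contributes at least $\varepsilon^2/(2C)$ to this sum. Hence $g(p(t))\to0$. The zeros of $g$ are the finitely many rest points, and the steps tend to zero. So $p(t)$ converges to a rest point.

*Step 2: the fixed coordinates.* Fix a rest point $z$. If $F_i^{1-z_i}(z)>F(z)$ for some $i\notin J$, convergence to $z$ would give $q_i^{1-z_i}(t)\to\infty$ by (8), which is impossible. We may thus assume $F_i^{1-z_i}(z)<F(z)$ for all $i\notin J$. If $J=\emptyset$, then $z$ is a strict local optimum. It remains to exclude $J\ne\emptyset$.

*Step 3: an unstable coordinate.* The block of $Dv(z)$ on $J$ is similar to a nonsingular symmetric matrix of trace zero, so it has a positive eigenvalue. Thus $z$ is hyperbolic. Its unstable space $E^u$ is nonzero and lies in $\mathbb R^J$, and $Dv(z)$ is diagonalizable on $E^u$. Give $E^u$ an inner product in which an eigenbasis is orthonormal. Let $\Pi$ be the projection onto $E^u$ along the stable space.

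By the stable manifold theorem, the local stable manifold is a smooth invariant graph over the stable space, tangent to it at $z$. It is therefore the zero set of a smooth $E^u$-valued map $\Psi$ with $D\Psi(z)=\Pi$. By invariance, $D\Psi\cdot v$ vanishes on this set. Hadamard's lemma gives

$$D\Psi(p)\,v(p)=A(p)\Psi(p),$$

where $A$ is continuous and $A(z)=Dv(z)|_{E^u}$. On a small ball $U$ around $z$ we have $\langle w,A(p)w\rangle\ge0$ for all $w\in E^u$.

Let $w_t$ be the unit vector in the direction of $\Psi(p(t))$, or a fixed unit vector if $\Psi(p(t))=0$. Put $\chi_t=\langle w_t,D\Psi(p(t))\zeta_t\rangle$. While the process stays in $U$, (10) yields

$$|\Psi(p(t+1))|\ge\langle w_t,\Psi(p(t+1))\rangle\ge|\Psi(p(t))|+\chi_t/S_t-Ct^{-2}.\tag{11}$$

For a unit vector $w\in E^u$, write $\langle w,\Pi\xi\rangle=\sum_j\beta_j\xi_j$. Taking $\xi=w$ shows that $\beta_j\ne0$ for some $j\in J$. At $p=z$, the variance of $\langle w,\Pi\zeta\rangle$ is at least

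$$\frac{(\min f)^2}{m}\sum_{j\in J}\beta_j^2z_j(1-z_j)>0.$$

By continuity and compactness we can shrink $U$ so that $E[\chi_t^2\mid\mathcal F_t]\ge c$ whenever $p(t)\in U$.

*Step 4: escape.* Fix $t_0$. From the first time $t\ge t_0$ at which $p(t)\notin U$, replace the $\chi_t$ by independent random signs. Let $Z=\sum_{t\ge t_0}\chi_t/S_t$. Conditionally on $\mathcal F_{t_0}$, we have $EZ=0$ and $EZ^2\ge c/t_0$, and Burkholder's inequality gives $EZ^4\le C/t_0^2$. By Hölder's inequality, $EZ^+=\frac12E|Z|\ge c\,t_0^{-1/2}$. The Paley–Zygmund inequality then gives

$$P\big(Z\ge c\,t_0^{-1/2}\mid\mathcal F_{t_0}\big)\ge c.$$

Let $\mathcal E_{t_0}$ be the event that $p(t)\in U$ for all $t\ge t_0$ and $p(t)\to z$. On this event, summing (11) gives $Z\le C/t_0$. Hence $P(\mathcal E_{t_0}\mid\mathcal F_{t_0})\le1-c$ for all large $t_0$.

For fixed $t_1\le t_0$ we have $\mathcal E_{t_1}\subseteq\mathcal E_{t_0}$. Letting $t_0\to\infty$, Lévy's zero–one law gives $P(\mathcal E_{t_1})=0$. Thus $P(p(t)\to z)=0$. Q.E.D.

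## IV. VALUE CONVERGENCE

Let $N_t(y)$ be the number of times $y$ is built before iteration $t$. We use Lévy's form of the Borel–Cantelli lemma [14, §12.15]. It says that, almost surely, $N_t(y)$ is bounded if $\sum_t\pi_t(y)<\infty$, and $N_t(y)\sim m\sum_{r<t}\pi_r(y)$ otherwise.

**Theorem 3** Let $x$ be a strict local optimum, let $y$ be any string, and put $\lambda=L_x(y)/f(x)$. Almost surely on the event $\{p(t)\to x\}$, there is a random $C_y\in(0,\infty)$ with

$$\pi_t(y)\sim C_y\,t^{\lambda-1}.$$

On this event,

- $N_t(y)\sim mC_y\,t^\lambda/\lambda$ if $L_x(y)>0$;
- $N_t(y)\sim mC_y\ln t$ if $L_x(y)=0$;
- $N_t(y)$ is bounded if $L_x(y)<0$.

**Proof:** On the given event there is $\kappa>0$ with $(F_j^{1-x_j}-F)(p(t))\le-\kappa$ for all $j$ and all large $t$. By (8), $|p(t)-x|=O(e^{-\kappa u_t})$. Hence $\sum_t|p(t)-x|/S_t<\infty$ by (6).

The functions $F(p)$ and $L_p(y)$ are Lipschitz in $p$. So (7) and (9) show that both

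$$\ln S_t-f(x)u_t\qquad\text{and}\qquad\ln\big(\pi_t(y)S_t\big)-L_x(y)u_t$$

converge. Therefore $\pi_t(y)S_t^{1-\lambda}$ has a finite positive limit. The strong law for bounded martingale differences gives $S_t/t\to f(x)$. This proves the first claim, and Lévy's lemma gives the rest. Q.E.D.

**Theorem 4** Consider the condition

$$\text{for every strict local optimum }x\text{ there is a global optimum }y\text{ with }L_x(y)\ge0.\tag{12}$$

For every nonnegative $f$, condition (12) is necessary for value convergence. For regular $f$, it is necessary and sufficient, whatever the number of ants and the initial pheromone.

**Proof:** Necessity follows from Theorem 1. If $f$ is regular, then $p(t)$ converges to some strict local optimum $x$ by Theorem 2. By Theorem 3, the optimum supplied by (12) is built infinitely often. Q.E.D.

**Corollary 1** Let the fitness be the trap plus a constant $c>-1$. The Ant System is not solution convergent, and it is value convergent if and only if $c\ge0$. For the trap itself, $p(t)\to\mathbf1$ with positive probability. On this event, almost surely,

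$$1-p_j(t)\sim C_j\,t^{-1/n},\qquad N_t(\mathbf0)\sim C\ln t,$$

with positive random constants $C_j$ and $C$.

**Proof:** By (4), $L_{\mathbf1}(\mathbf0)=(n+c)-n=c$. For $c=0$, each neighbour of $\mathbf1$ has $\lambda=1-1/n$. Apply Lemma 4 and Theorems 1, 3 and 4. Q.E.D.

Combinatorial problems often have ties and are not regular. The next criterion applies to them as well.

**Theorem 5** Let $f$ be nonnegative and let $Y$ be a set of strings. Suppose that some $z$ in the convex hull of $Y$ satisfies

$$L_x(z)\ge0\quad\text{for all strings }x.\tag{13}$$

Then, almost surely, members of $Y$ are built infinitely often.

**Proof:** Write $z=\sum_{y\in Y}\mu_yy$ as a convex combination. By (5), $\sum_y\mu_yL_{p(t)}(y)=L_{p(t)}(z)\ge0$. Averaging (9) with the weights $\mu_y$ gives

$$\sum_{y\in Y}\pi_t(y)\ge\prod_{y}\pi_t(y)^{\mu_y}\ge\frac{e^{-K}S_0}{S_0+Mt}\prod_y\pi_0(y)^{\mu_y}.\tag{14}$$

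Since $K<\infty$ almost surely, the right side is not summable in $t$. Apply Lévy's lemma. Q.E.D.

## V. RUNTIME ESTIMATION

Let $Y$ be a proper subset of the strings, and let $T$ be the index of the first iteration that builds a member of $Y$. Put $a_t=\sum_{y\in Y}\pi_t(y)$ and $\Lambda_t=m\sum_{r<t}a_r$.

**Lemma 5** Let $G$ be an event, $t\ge0$ an integer, $\theta\ge0$ and $0<\varepsilon<1$.

(a) If $\Lambda_t\ge\theta$ on $G$, then $P(T\ge t)\le e^{-\theta}+P(G^c)$.

(b) If, on $G$, $\Lambda_t\le\theta$ and $a_r\le\varepsilon$ for all $r<t$, then $P(T\ge t)\ge e^{-\theta/(1-\varepsilon)}-P(G^c)$.

**Proof:** The process $W_r=1_{\{T\ge r\}}\prod_{i<r}(1-a_i)^{-m}$ is a martingale of mean 1. In case (a), $W_t\ge e^\theta$ on $\{T\ge t\}\cap G$, and the claim follows.

In case (b), let $\sigma$ be the first $r$ for which $r=t$, $a_r>\varepsilon$ or $\Lambda_{r+1}>\theta$. This is a bounded stopping time, and $\sigma=t$ on $G$. Optional stopping gives $1=EW_\sigma\le e^{\theta/(1-\varepsilon)}P(T\ge\sigma)$. Q.E.D.

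In the rest of this section, $Y$ is the set of global optima of $f$ and $n\to\infty$.

**Theorem 6** Let $f$, $m$ and $S_0$ depend on $n$. Suppose that all initial pheromone values equal $S_0/2$ and that $S_0/(n^2M)\to\infty$. Put

$$\Theta(t)=\frac{mS_0}{2^nM}\ln\Big(1+\frac{Mt}{S_0}\Big).$$

(a) If (13) holds for some $z$ in the convex hull of $Y$, then $\limsup P(\Theta(T)>\theta)\le e^{-\theta}$ for all $\theta>0$.

(b) If $f$ is the trap and $mS_0=o(2^n)$, this bound is attained: $P(\Theta(T)>\theta)\to e^{-\theta}$. Equivalently,

$$\frac{mS_0}{n2^n}\,\ln(1+T)$$

converges in distribution to an exponential variable of mean 1.

**Proof:** By Lemma 3, $EK=O(n\sqrt{M/S_0})\to0$. Choose $\delta\to0$ so that $G=\{K\le\delta\}$ has probability tending to 1. Let $t$ be the least integer with $\Theta(t)>\theta$. Then $\{\Theta(T)>\theta\}=\{T\ge t\}$.

(a) On $G$, summing (14) gives $\Lambda_t\ge e^{-\delta}\Theta(t)\ge e^{-\delta}\theta$. Apply Lemma 5(a).

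(b) For the trap, $L_x(\mathbf0)$ equals 0 if $h(x)\ge2$ and equals $n+1$ otherwise. So (a) gives the upper bound.

Until $\mathbf0$ is first built, the process is the same as for the fitness $h$. For the lower bound we may therefore run it on $h$, keeping $Y=\{\mathbf0\}$ and the upper bound $M=n+1$ on the deposits. We define $G$ for this process. For $h$,

$$F(p)=\sum_jp_j,\qquad F_j^1-F_j^0=1,\qquad L_p(\mathbf0)=0.$$

Thus (9) becomes a conservation law. On $G$,

$$e^{-\delta}\le\frac{\pi_r(\mathbf0)S_r}{\pi_0(\mathbf0)S_0}\le e^{\delta}\qquad\text{for all }r.\tag{15}$$

Subtracting the two cases of (8) gives $q_j^0(r)\le e^{2\delta-u_r}$ on $G$. Hence $F(p(r))\ge n-ne^{2\delta-u_r}$. By (7) and (6), $\ln(S_t/S_0)\ge nu_t-O(n)$, so

$$u_t\le\frac1n\ln\Big(1+\frac{Mt}{S_0}\Big)+O(1).$$

Also $\Theta(t)\le\theta+m2^{-n}=\theta+o(1)$. By (15), on $G$ we have $a_r\le e^\delta2^{-n}$ and

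$$\Lambda_t\le e^\delta m2^{-n}S_0u_t\le e^\delta\,\frac{M}{n}\,\Theta(t)+O(mS_02^{-n})=\theta+o(1).$$

Lemma 5(b) gives the lower bound.

Finally, $\ln(1+T)$ and $\ln(1+MT/S_0)$ differ by at most $\ln(S_0/M)=O(n)$. This difference vanishes after the rescaling. Q.E.D.

For example, with 20 ants and $S_0=n^4$, the median running time on the trap is $\exp\big((1+o(1))\,2^n\ln2/(20n^3)\big)$. Uniform random search needs only order $2^n$ samples.

The initial values used in [7] are exponentially large and lead to a different law.

**Theorem 7** Let $f$ be the trap, let $m$ be fixed, and let $\tau_j^k(0)=\sum_{x:\,x_j=k}f(x)$. Then for every $\alpha>0$,

$$P(T\ge\alpha2^n)\to(1+\alpha)^{-m/e}.$$

**Proof:** Here $\tau_j^1(0)=(n+1)2^{n-2}$ and $\tau_j^0(0)=(n-1)2^{n-2}+n+1$. So $S_0\sim n2^{n-1}$, $\pi_0(\mathbf0)\sim e^{-1}2^{-n}$ and $EK\to0$. As before, run the process on $h$ and work on $G$.

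Let $t=\lceil\alpha2^n\rceil$. Then $u_t\le t/S_0=O(1/n)$. Uniformly for $r\le t$, (8) gives $p_j(r)=\frac12+o(1)$, and then (7) gives $S_r=(1+o(1))S_0e^{nu_r/2}$. Therefore

$$t=\sum_{r<t}S_r(u_{r+1}-u_r)=(1+o(1))\,2^n\big(e^{nu_t/2}-1\big),$$

so $nu_t/2=\ln(1+\alpha)+o(1)$. By (15), $a_r=O(2^{-n})$ and

$$\Lambda_t=(1+o(1))\,m\pi_0(\mathbf0)S_0u_t=\frac me\ln(1+\alpha)+o(1).$$

Apply both parts of Lemma 5. Q.E.D.

## VI. RESULTS ON STANDARD PROBLEMS

We call a nonnegative function *self-bounding* if

$$\sum_j\big(f(x)-f(x^j)\big)^+\le f(x)\quad\text{for all }x.\tag{16}$$

Up to scaling, this is the condition introduced by Boucheron, Lugosi and Massart [15] for concentration inequalities.

**Corollary 2** On every self-bounding function, the Ant System almost surely builds every string infinitely often. This includes every instance of MAX-SAT with nonnegative weights, with the satisfied weight as fitness.

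**Proof:** By (4) and (16), $L_x(y)\ge0$ for all $x$ and $y$. Apply Theorem 5 with $Y=\{y\}$.

For MAX-SAT, $f(x)-f(x^j)$ is at most the weight of the clauses satisfied by $x$ but not by $x^j$. A satisfied clause is counted for at most one $j$, so (16) holds. Q.E.D.

The right side of (16) cannot be replaced by $\beta f(x)$ for any $\beta>1$. To see this, take $f(\mathbf1)=\frac n{n-1}+\varepsilon$, $f(\mathbf0)=\frac n{n-1}+2\varepsilon$ and $f=1$ elsewhere. The relaxed inequality holds for small $\varepsilon>0$. But $L_{\mathbf1}(\mathbf0)=-(n-1)\varepsilon<0$, so value convergence fails.

**Corollary 3** The Ant System is value convergent on every instance of Max-Cut with nonnegative weights, with the cut weight as fitness.

**Proof:** The complement of an optimum is an optimum. So $z=(\frac12,\dots,\frac12)$ lies in the convex hull of the optima. Let $W$ be the total edge weight. Each edge changes its status under exactly two bit flips, and therefore

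$$L_x(z)=f(x)+\tfrac12\sum_j\big(f(x^j)-f(x)\big)=W-f(x)\ge0.$$

Apply Theorem 5. Q.E.D.

**Corollary 4** Let $f(x)=|x|$ if $x$ is an independent set of a given graph, and $f(x)=0$ otherwise. If some maximal independent set is not maximum, the Ant System is not value convergent.

**Proof:** Such a set $x$ is a strict local optimum. A maximum independent set $y$ satisfies $|y\setminus x|>|x\setminus y|\ge1$. Hence

$$L_x(y)=|x|-|x\setminus y|-|x|\,|y\setminus x|<0.$$

Apply Theorem 4. Q.E.D.

## VII. CONCLUSIONS

Without evaporation, an Ant System that converges to a strict local optimum keeps building exactly the strings at which the tangent plane there is nonnegative. This decides value convergence for regular fitness functions. The same identity gives value convergence on all self-bounding functions and on Max-Cut. On the trap, the tangent plane at the deceptive optimum vanishes at the true optimum. The colony therefore finds the optimum almost surely, but may need doubly exponential time, and subtracting any constant in $(0,1)$ from the fitness destroys the guarantee.

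For functions that are not regular, we have not closed the gap between the necessary condition (12) and the sufficient condition (13). Heuristic factors and the averaged update of [7] with several ants are covered only by Lemma 1.
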